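# How Timing Jitter Skews the Objective of Staleness-Aware Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the federated learning mechanism FedCH, each of $K$ clusters mixes its model into the global one with a weight that decays like $\tau^{-b}$ in its staleness $\tau$. We ask how punctual the clusters must be for these weights to determine what is learned. For periodic arrivals, smooth strongly convex losses, exact gradients and a vanishing learning rate, FedCH minimizes a weighted sum of the cluster losses. We call its coefficients the shares. Suppose that $0<b<1$, that all stalenesses are in the decaying range, and that each cluster's staleness varies by a factor of at most $1+\varepsilon\le 3/2$. We prove that the worst-case discrepancy between the shares and the prediction "reporting rate times weight" is a factor $\exp(\Theta(\varepsilon K^{1-b}))$, up to a multiplicative constant. Among equally fast clusters, $O(\sqrt{K^{1+b}\log K})$ can take almost the whole objective merely by reordering their own honest reports. Finally, given a bound on staleness, we design weights that produce any prescribed positive shares exactly on every periodic schedule.

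**Index Terms**—*Hierarchical Federated Learning, Asynchronous Aggregation, Staleness, Time-Inhomogeneous Markov Chains.*

## 1 Introduction

Edge devices train at different speeds, so a server that waits for all of them is slow. The FedCH mechanism of Wang *et al.* [1] groups devices into clusters, aggregates synchronously inside each cluster, and lets the clusters report asynchronously. As in FedAsync [2], the server forms a convex combination of its own model and the reported one, with less weight for a staler report. It then returns the result to the reporting cluster alone.

When clusters hold different data, it matters how much each contributes. The natural estimate is the reporting rate multiplied by the average weight. This estimate is insensitive to timing, since a small change in staleness changes each weight only slightly. However, a report can also affect the global model indirectly, through the models that the server hands to other clusters. This effect depends on the order of arrivals, which changes in the dynamic scenarios considered in [1].

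We therefore ask: *how punctual must the clusters be for the aggregation weights to describe the learned objective?* We consider periodic schedules and a staleness exponent $0<b<1$. The value $b=1/2$ is used in the polynomial rule of [2] and is among those tested in [1]. Our contributions are as follows.

1) We determine exactly how much interval-bounded fluctuations of the weights can change the influence of the server's model. The bound does not depend on the order of arrivals or the length of the period (Theorem 2).
2) For relative jitter $\varepsilon\le1/2$ and stalenesses above the threshold of FedCH, we show that the worst-case distortion of the shares is $\exp(\Theta(\varepsilon K^{1-b}))$, up to a constant factor (Theorems 3 and 4). It stays bounded if and only if $\varepsilon=O(K^{b-1})$. Thus jitter that vanishes as the system grows can still silence a cluster.
3) Among equally fast clusters, a coalition of $m$ clusters that move their reports by fewer than $m$ epochs can capture the objective once $m\ge C\sqrt{K^{1+b}\log K}$. It cannot when $m=o(\sqrt{K^{1+b}})$ (Theorem 5).
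4) We give an aggregation rule that removes the distortion exactly. It needs a bound on staleness but no knowledge of the speeds (Theorem 6).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 proves the bounds and presents the algorithm. Section 5 evaluates an example, and Section 6 concludes.

## 2 Related Work

### 2.1 Bias in Asynchronous Federated Learning

Unequal amounts of client work are known to change the objective [3]. For servers that add *increments* to the global model, Fraboni *et al.* [4] identify an objective weighted by the expected aggregation weights, and correct it using the clients' computing times. FedStaleWeight [5] estimates a correction from average staleness. In these settings "rate times weight" is the appropriate description. Xiang *et al.* [6] observe that returning the model only to active clients creates an implicit gossip process, whose matrices in their algorithm are doubly stochastic. The analyses in [1], [2] treat convex mixing of models, but do not identify the share of each participant.

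### 2.2 Time-Varying Averaging

Our shares come from Kolmogorov's absolute probability sequence. Touri and Nedić [7] show that this sequence is bounded away from zero for balanced chains whose diagonals are bounded below. That result does not measure the effect of a small fluctuation. O'Cinneide's perturbation bound [8] does, but its exponent is the number of states, which here is the arbitrarily long period. Lepsveridze and Mossel [9] obtain sharp results for a different averaging recursion with bounded weights. Their tool, majorization, is related to our subset inequalities.

Saloff-Coste and Zúñiga [10] formulate the stability problem for inhomogeneous chains, and show that alternating between well-behaved kernels can destroy stability. Moving patterns are studied in [11] and are used to create drift in [12]. We borrow the idea of a moving pattern. In our setting, however, transition probabilities cannot be chosen freely, because the order of arrivals fixes both the transitions and their probabilities. To our knowledge, neither a sharp stability constant nor a matching jitter bound was known for this process.

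## 3 Preliminaries

We describe the training process, identify its objective, and then state the problem.

TABLE 1: Main notation.

| Symbol | Meaning |
|---|---|
| $K$ | number of clusters; $[k]=\{1,\dots,k\}$ |
| $k_t$ | cluster that reports at epoch $t$ |
| $t^-,t^+$ | previous and next report of that cluster |
| $\tau_t=t-t^-$ | staleness |
| $\alpha_t$ | aggregation weight |
| $\pi_t$ | influence of the global model $w^t$ |
| $p_k,\bar p_k$ | true and nominal share of cluster $k$ |

### 3.1 Training Process of FedCH

A *schedule* is a periodic sequence $(k_t)_{t\in\mathbb Z}$ in which every cluster appears. Let $F_k$ be the data-weighted average of the client losses in cluster $k$. Let $G_k(w)$ be the same average of the models obtained when each of these clients takes $H$ gradient steps of size $\eta$ from $w$. The global update is

$$w^t=(1-\alpha_t)w^{t-1}+\alpha_tG_{k_t}(w^{t^-}).\tag{1}$$

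FedCH takes $\alpha_t=s(\tau_t)$, where

$$s(\tau)=\begin{cases}\alpha,&\tau\le a,\\ \alpha\tau^{-b},&\tau>a.\end{cases}\tag{2}$$

With $N$ clients it sets $\alpha=1-(K-1)/N$, subject to $\alpha\ge1/2$. We allow any $\alpha\in[1/2,1)$, and fix $a\ge1$ and $0<b<1$. Asymptotic constants depend only on $a$ and $b$. Section 3.2 and Theorems 1 and 2 apply to arbitrary periodic weights in $(0,1)$.

### 3.2 Shares

Consider the walk on epochs, modulo the period, that moves from $t$ to $t-1$ with probability $1-\alpha_t$ and to $t^-$ with probability $\alpha_t$. Its kernel $Q$ is irreducible. Hence

$$\pi_t=(1-\alpha_{t+1})\pi_{t+1}+\alpha_{t^+}\pi_{t^+}\tag{3}$$

has a positive periodic solution, unique up to scale. With all sums taken over one period, define the *share* and the *nominal share* by

$$p_k=\frac{\sum_{t:k_t=k}\alpha_t\pi_t}{\sum_t\alpha_t\pi_t},\qquad \bar p_k=\frac{\sum_{t:k_t=k}\alpha_t}{\sum_t\alpha_t}.$$

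Equation (3) is a conservation law. Put $u_t=(1-\alpha_{t+1})\pi_{t+1}$, and put $y_t(k)=\alpha_r\pi_r$, where $r$ is the first report of $k$ after $t$. These are the influences of the models held by the server and by cluster $k$. Passing backward through epoch $t$ gives

$$\pi_t=u_t+y_t(k_t),\qquad u_{t-1}=(1-\alpha_t)\pi_t,\qquad y_{t-1}(k_t)=\alpha_t\pi_t,\tag{4}$$

and leaves the other coordinates unchanged. Unless stated otherwise, we normalize the conserved total $u_t+\sum_ky_t(k)$ to be $1$.

### 3.3 Convergence Analysis

**Assumption 1.** Each client loss $f_i$ is $\beta$-smooth and $\mu$-strongly convex with $\mu>0$. Gradients are exact, and $0<\eta\le1/\beta$.

Let $\Gamma$ bound all client gradients on the ball about the origin of radius $\max_i\|\nabla f_i(0)\|/\mu$. Fix a state $t_*$ of the walk, and let $\mathcal T$ be the largest expected time to hit it.

**Theorem 1.** Under Assumption 1, the minimizer $w_p$ of $\sum_kp_kF_k$ satisfies

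$$\limsup_{t\to\infty}\|w^t-w_p\|\le(\beta/\mu)(2\mathcal T+1)\,\eta H\Gamma .$$

*Proof:* Each $G_k$ is $(1-\eta\mu)$-Lipschitz and preserves the ball. Advancing one period of models by one period is therefore a contraction in the maximum norm, with factor $1-\eta\mu\min_t\alpha_t$. So every run converges to a periodic orbit in the ball.

On this orbit, (1) reads $w=Qw+\xi$, where $\xi_t=\alpha_t(G_{k_t}(w^{t^-})-w^{t^-})$ has norm at most $\eta H\Gamma$. Running the walk until it hits $t_*$ gives $\|w^t-w^{t_*}\|\le\mathcal T\eta H\Gamma$.

Stationarity gives $\sum_t\pi_t\xi_t=0$. On the ball, smoothness gives $\|G_k(w)-w+\eta H\nabla F_k(w)\|\le\beta\eta^2H^2\Gamma/2$. Consequently,

$$\Big\|\sum_kp_k\nabla F_k(w^{t_*})\Big\|\le\beta(\mathcal T+\tfrac12)\eta H\Gamma.$$

Strong convexity and the triangle inequality finish the proof. □

### 3.4 Problem Formulation

A schedule is *$\varepsilon$-regular* if all stalenesses exceed $a$ and each cluster's largest staleness is at most $1+\varepsilon$ times its smallest. Different clusters may have very different speeds. The *distortion* of a schedule is

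$$\Delta=\max_{j,k}\frac{p_j/\bar p_j}{p_k/\bar p_k}=\max_{j,k}\frac{\bar\pi_j}{\bar\pi_k},\tag{5}$$

where $\bar\pi_k$ is the $\alpha_t$-weighted average of $\pi_t$ over the reports of $k$.

For $K>a$, let $\Delta^*(K,\varepsilon)$ be the supremum of $\Delta$ over $\varepsilon$-regular schedules with weights (2). Round robin shows that $\Delta^*\ge1$. We will prove that, for $0<\varepsilon\le1/2$,

$$c_0\,\varepsilon K^{1-b}-C\ \le\ \log\Delta^*(K,\varepsilon)\ \le\ C\varepsilon K^{1-b}+C,\tag{6}$$

where $c_0,C>0$ depend only on $a$ and $b$.

## 4 Schedule and Algorithm Design

We first prove the two sides of (6). We then study coalitions and give a rule that removes the distortion.

### 4.1 A Bound for All Schedules

**Theorem 2.** Suppose every weight of cluster $k$ lies in $[\omega_k,(1+\theta)\omega_k]\subset(0,1)$, where $\theta>0$. Then

$$\frac{\max_tu_t}{\min_tu_t}\le R:=\prod_{k=1}^K\frac{1-\omega_k}{1-(1+\theta)\omega_k},\qquad \max_tu_t\le\theta+\frac1{\sum_k\omega_k}.$$

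For every choice of these intervals, some schedule and weights attain the ratio $R$.

*Proof:* We construct a polytope that every step (4) preserves. Let $\rho_k$ be the $k$-th factor of $R$. For $S\subseteq[K]$, define

$$v(S)=v_0\prod_{k\in S}\rho_k,\qquad A(S)=\frac{v(S)-v_0}{\theta},\qquad B(S)=A(S)+v(S),$$

with $v_0$ chosen so that $B([K])=1$. Write $y(S)=\sum_{k\in S}y(k)$. Let $\mathcal P$ be the set of probability vectors $(u,y)$ such that

$$y(S)\ge A(S)\quad\text{and}\quad u+y(S)\ge B(S)\qquad\text{for all }S.$$

For $k\in S$, put $S'=S\setminus\{k\}$ and $g=v(S)/(1-\omega_k)$. Direct calculation gives

$$A(S)=A(S')+\omega_kg,\qquad B(S)=A(S')+g,\qquad B(S')=A(S')+(1-(1+\theta)\omega_k)g.\tag{7}$$

Apply (4) to a point of $\mathcal P$, with cluster $k$ and an admissible weight $\omega$. The quantities $y(S')$ and $u+y(S)$ do not change. By (7), the new values of $y(S)$ and $u+y(S')$ are, respectively,

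$$(1-\omega)y(S')+\omega(u+y(S))\ge A(S')+\omega g\ge A(S),$$

$$\omega y(S')+(1-\omega)(u+y(S))\ge A(S')+(1-\omega)g\ge B(S').$$

Thus $\mathcal P$ is invariant.

It also contains the point $u=v([K])$, $y(k)=v([k])\omega_k/(1-\omega_k)$. Indeed, $u\ge v(S)$, and telescoping (7) gives

$$y(S)\ge\sum_{k\in S}v(S\cap[k])\frac{\omega_k}{1-\omega_k}=A(S),$$

with equality for $S=[K]$.

The linear map for one period therefore has a fixed point in $\mathcal P$. By uniqueness in (3), every $(u_t,y_t)$ lies in $\mathcal P$. Hence

$$v_0=B(\emptyset)\le u_t\le1-A([K])=Rv_0.$$

Since $A([K])\le1$, we have $Rv_0\le\theta/(1-1/R)\le\theta(1+1/\log R)$. The second bound follows from $\log\rho_k\ge\theta\omega_k$.

For sharpness, start at the point exhibited above and process $K,\dots,1$ with the largest weights. By (7), $u$ passes through $v([K-1]),\dots,v(\emptyset)$. Processing $1,\dots,K$ with the smallest weights restores the starting point. This periodic solution has ratio $R$. □

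**Theorem 3.** For $K>a$ and $0<\varepsilon\le1/2$, we have $\log\Delta^*(K,\varepsilon)=O(1+\varepsilon K^{1-b})$.

*Proof:* Let $\hat\tau_k\ge2$ be the largest staleness of cluster $k$. Apply Theorem 2 with $\omega_k=s(\hat\tau_k)$ and $\theta=(1+\varepsilon)^b-1\le\varepsilon$. Since $(1+\theta)\omega_k\le(3/4)^b$, we have $\log R=O(\varepsilon\sum_k\hat\tau_k^{-b})$.

Cluster $k$ occupies at least a fraction $1/\hat\tau_k$ of the epochs, so $\sum_k1/\hat\tau_k\le1$. Hölder's inequality gives $\sum_k\hat\tau_k^{-b}\le K^{1-b}$. Finally, $\pi_t=u_{t-1}/(1-\alpha_t)$, so (5) gives $\Delta\le R/(1-2^{-b})$. □

For $b\ge1$, which includes the default of [1], the same argument gives bounded distortion on these schedules. We will also need the following estimate for nearly equal speeds.

**Lemma 1.** Let $K>2a$ and $1\le m\le K/2$, and suppose $|\tau_t-K|\le m$ for all $t$. Then

$$\max_t\pi_t=O(m/K+K^{b-1}),\qquad p_k=O\big(K^{-b}\max_{t:k_t=k}\pi_t\big).$$

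*Proof:* The first bound follows from Theorem 2 with $\omega_k=s(K+m)$ and $\theta=O(m/K)$.

Summing the conserved total over a period of length $P$ gives $\sum_t\pi_t(1-\alpha_t+\tau_t\alpha_t)=P$. Each bracket is $O(K\alpha_t)$, so $\sum_t\alpha_t\pi_t=\Omega(P/K)$. Cluster $k$ reports at most $2P/K$ times, with weights $O(K^{-b})$. This proves the second bound. □

### 4.2 A Matching Schedule

We now build a pattern in which the walk drifts toward one place from both sides. The clusters circulate through the pattern, except for one that stays at a position the walk rarely visits.

**Theorem 4.** There are $c_0,C_0>0$ such that the following holds whenever $\varepsilon\le1/2$ and $\Lambda:=\varepsilon K^{1-b}\ge C_0$. For some $M\in[K/2,K]$, there is a schedule of $M$ clusters whose stalenesses all exceed $a$ and lie within a factor $1+\varepsilon$ of one another, and in which one cluster has share at most $e^{-c_0\Lambda}/K$. Moreover, $\Delta^*(K,\varepsilon)=\Omega(e^{c_0\Lambda})$.

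*Proof:* **Step 1: Parameters.** For $\tau>a$, put $c(\tau)=(1-s(\tau))/s(\tau)=\tau^b/\alpha-1$. Let $n=\lceil c(K/2)\rceil$, and define the real number $\tau_0$ by $c(\tau_0)=n$. For a small constant $\delta>0$, set

$$\ell=\lfloor\delta\varepsilon K\rfloor,\qquad M=\lceil\tau_0\rceil+\ell,\qquad P=M+n,\qquad\kappa=c'(\tau_0).$$

Then $n=\Theta(K^b)$, $\kappa=\Theta(K^{b-1})$ and $K/2\le\tau_0=(1+o(1))K/2$. Choosing first $\delta$ small and then $C_0$ large makes $\ell/K$, $n/\ell$ and $1/K$ as small as needed. The implied constants in Steps 1–4 do not depend on these choices. In particular $M\in[K/2,K]$. For $\tau=\tau_0+O(\ell)$, we have

$$n-c(\tau)=\kappa\big(\tau_0-\tau+O(\ell^2/K)\big),\qquad s(\tau)=\Theta(1/n).\tag{8}$$

**Step 2: Two patterns.** We call integers *slots*. Let $\psi$ be a bijection of $\mathbb Z$ with bounded displacement $d(x)=\psi(x)-x$. Its *flux* is the number of arcs $x\to\psi(x)$ that leave a left half-line minus the number that enter it. Changing the half-line by finitely many points does not change the flux.

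The first pattern is the shift $x\mapsto x+n$, which has flux $n$.

For the second, write $x=9\ell i+r$ with $-4\ell<r\le5\ell$, and define the *level* $Z(x)=\ell i+|r|$. This is a zigzag with $Z(x)=x/9+O(\ell)$. Its slope $\sigma(x)=Z(x)-Z(x-1)$ is $+1$ for $r>0$ and $-1$ otherwise. Level $h$ has five ascending and four descending slots:

$$U_j(h)=h+8\ell(\lceil h/\ell\rceil-j),\quad 1\le j\le5,$$

$$D_j(h)=-h+10\ell(\lfloor h/\ell\rfloor-j),\quad 0\le j\le3.$$

The slot $D_j(h)$ has $j\ell\le|r|<(j+1)\ell$. Define also

$$\chi(x)=\begin{cases}\min\{16|r|,\ 16\ell,\ 8(4\ell-|r|)\},&r\le0,\\0,&r>0.\end{cases}$$

Consecutive values of $\chi$ differ by at most $16$. The *zigzag pattern* is the bijection given by the first two columns of Table 2.

TABLE 2: The zigzag pattern. The estimates in the last row apply when $\lfloor(h-n)/\ell\rfloor\ne\lfloor h/\ell\rfloor$. Otherwise that row has $d=n$.

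| $x$ | $\psi(x)$ | $\sigma(x)(d(x)-n)$ | $\chi(\psi(x))-\chi(x)$ |
|---|---|---|---|
| $U_j(h)$, $j\ge2$ | $U_{j-1}(h+n)$ | $\ge8\ell$ | $0$ |
| $U_1(h)$ | $D_1(h+n)$ | $\ge-12\ell$ | $16\ell$ |
| $D_1(h)$ | $U_5(h-n)$ | $\ge20\ell$ | $-16\ell$ |
| $D_j(h)$, $j\ne1$ | $D_j(h-n)$ | $10\ell$ | $\ge-8\ell$ |

The first three estimates follow from

$$U_j(h+n)\ge U_j(h)+n,\qquad D_j(h-n)\le D_j(h)+n,\qquad U_1-D_1\le12\ell,\qquad U_1-U_5=32\ell.$$

In the last row, $|r|$ increases by $\ell-n$, so $\chi$ falls by at most $8\ell$. All displacements are $O(\ell)$. Counting arcs across the boundary of $\{Z\le0\}$ gives flux $5n-4n=n$.

**Step 3: The schedule.** Use the zigzag pattern on $(-P/2,0]$ and the shift on $(0,P/2]$, and repeat with period $P$. Delete the arcs that cross a junction between patterns. The two fluxes agree, so at each junction as many slots lack an outgoing arc as lack an incoming one. These slots lie within $O(\ell)$ of the junction. Match them arbitrarily, in the same way in every period.

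Next put $L=\lfloor P/40\rfloor$ and $z=2L+n$. In every period, replace the arcs $2L\to z\to z+n$ by $2L\to z+n$ and $z\to z$. The resulting bijection $\psi$ has flux $n$ and displacements $O(\ell)$.

Set $t^-=\psi(t)-P$. This bijection moves every point to the left and has flux $-M$, so it has exactly $M$ orbits. We take these orbits as the clusters. Translation by $P$ permutes them, so the schedule is periodic, and $\pi$ has period $P$ by uniqueness. The stalenesses are $\tau_x=P-d(x)=M+O(\ell)$. For small $\delta$ they lie within a factor $1+\varepsilon$ of one another. One cluster reports exactly at the epochs $z+P\mathbb Z$.

**Step 4: Drift.** Modulo $P$, the walk moves from $x$ to $x-1$ or to $\psi(x)$. For any function $W$,

$$QW(x)-W(x)=\alpha_x\Big[W(\psi(x))-W(x)-c(\tau_x)\big(W(x)-W(x-1)\big)\Big].\tag{9}$$

Take $W=Z+\kappa\chi$ at a zigzag slot away from the junctions. We have $Z(\psi(x))-Z(x)=\sigma n$ and $\tau_0-\tau_x=d-n-\ell+O(1)$. By (8), the bracket in (9) equals

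$$\kappa\Big[\sigma(d-n)+\chi(\psi(x))-\chi(x)-\sigma\ell+O(n+\ell^2/K)\Big].$$

The last two columns of Table 2 sum to at least $2\ell$, so this is at least $\kappa\ell/2$ in the tabulated cases. In the remaining case, $\tau_x=M$ and $W$ is affine on $[x-1,x+n]$ with slope $-1+O(\kappa)$. The bracket is then $(1+O(\kappa))(c(M)-n)\ge\kappa\ell/2$.

At an unaltered shift slot, the function $x$ has bracket $n-c(M)\le-\kappa\ell/2$.

Define $Y=-W$ on the zigzag half and $Y(x)=x$ on the shift half. At unaltered slots away from the junctions, one step changes $Y$ by at most $2n$ in absolute value. The change has mean at most $-\alpha_x\kappa\ell/2$, second moment at most $5n^2\alpha_x$, and mean absolute value $O(1)$. Put

$$\lambda=\kappa\ell/(10n^2).$$

Then $\lambda n=O(\ell/K)$ is small. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ shows that, at these slots,

$$Qe^{\lambda Y}\le e^{\lambda Y}.\tag{10}$$

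**Step 5: The share at $z$.** Let $\tilde Y$ be $Y$ clipped to $[L,2L]$, and put $V=e^{\lambda(\tilde Y-L)}$. Within $O(\ell)$ of the central junction we have $Y<L$, and within $O(\ell)$ of the other junction we have $Y>2L$. There are four cases.

- If $Y(x)\ge2L$, then $V(x)$ is maximal, so $QV\le V$. This covers the altered slots $2L$ and $z$.
- If $L+2n\le Y(x)<2L$, then $QV\le V$ by (10).
- If $Y(x)\le L-2n$, then $QV=V=1$.
- The remaining $O(n)$ slots have $|Y(x)-L|<2n$. There $QV-V=O(\lambda)$.

The inequality is strict at $x=2L-j$ for $1\le j\le n/4$. Since $\psi(x)>2L$ and $c(M)\ge n$,

$$V(x)-QV(x)=\alpha_xV(x)\big[c(M)(1-e^{-\lambda})-(e^{\lambda j}-1)\big]=\Omega(\lambda e^{\lambda L}).$$

These slots lie at most $2n$ steps to the left of $z$. The inequality $\pi_{x-1}\ge(1-\alpha_x)\pi_x$ therefore gives $\pi_x=\Omega(\pi_z)$ at each of them. The identity $\sum_x\pi_x(V-QV)(x)=0$ now yields

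$$\pi_z=O\big(e^{-\lambda L}\max_x\pi_x\big).$$

We have $\lambda L=\Theta(\delta\Lambda)$. By Lemma 1, applied with $M$ clusters and $m=O(\ell)$, the cluster at $z$ has share $O((1+\Lambda)e^{-\lambda L}/K)$. This is at most $e^{-c_0\Lambda}/K$ for suitable $c_0$ and $C_0$.

**Step 6: Exactly $K$ clusters.** All nominal shares above are $\Theta(1/K)$, and some cluster $j$ has share at least $1/M$. Hence $\bar\pi_j/\pi_z=\Omega(e^{c_0\Lambda})$.

Now let $K-M+1$ clusters take turns in slot $z$. Their staleness is constant, so the schedule remains $\varepsilon$-regular. Modulo $P$, the only change to the walk is that its holding probability at $z$ may decrease. Up to a common scale, $\pi$ is unchanged at all other slots and does not increase at $z$. Equation (5) completes the proof. □

Theorems 3 and 4, together with $\Delta^*\ge1$, prove (6).

### 4.3 Capture by a Coalition

The preceding schedule controls the timing of every cluster. We now let only a few clusters deviate from round robin. In the *reversal schedule*, every cluster reports once per round. A coalition of even size $m$ occupies the first $m$ slots and reverses its internal order each round. The other clusters keep their slots. The mechanism resembles countercurrent multiplication [13], where a small difference between two opposing streams accumulates along their length.

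**Theorem 5.** Let $K>2a$, and let $m\le K/2$ be a positive even integer.

1) In the reversal schedule, the clusters outside the coalition have total share $O\big(K\exp(-bm^2/(4K^{1+b}))\big)$. Theorem 1 applies with $\mathcal T=O(K^3)$.
2) In any schedule with $|\tau_t-K|\le m$, any $j$ clusters have total share $O(j/K+jm/K^{1+b})$.

*Proof:* Part 2 follows from Lemma 1.

For Part 1, put $d_j=m+1-2j$ for $1\le j\le m/2$. Slots $j$ and $m+1-j$ exchange clusters each round, and have stalenesses $K-d_j$ and $K+d_j$. Let $v_0=1$, and define

$$\pi_j=\pi_{m+1-j}=\frac{v_{j-1}}{1-s(K-d_j)},\qquad v_j=(1-s(K+d_j))\,\pi_j.\tag{11}$$

At the other slots put $\pi=1/(1-s(K))$. Equation (3) at slots $j$ and $m+1-j$ becomes

$$\pi_j=v_j+s(K+d_j)\pi_j,\qquad \pi_j=v_{j-1}+s(K-d_j)\pi_j.$$

Both identities hold, and so does (3) at the other slots. We have thus found $\pi$ up to scale.

By convexity of $\tau^{-1-b}$,

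$$\log v_{m/2}\ge\sum_j\big(s(K-d_j)-s(K+d_j)\big)\ge\frac{2b\alpha}{K^{1+b}}\sum_jd_j\ge\frac{bm^2}{4K^{1+b}}.$$

Slot $m/2$ contributes at least $s(K)v_{m/2}$ to $\sum_t\alpha_t\pi_t$ in each round. The outside slots together contribute $O(Ks(K))$. This proves the share bound.

For the hitting time, first work modulo $K$. For $0\le j<m/2$, the walk leaves $I_j=\{j+1,\dots,m-j\}$ only by the step $j+1\to j$, and enters it only from $m+1-j$. By Kac's formula, the mean time from $j$ to $I_j$ is

$$\frac{\sum_{x\notin I_j}\pi_x}{(1-\alpha_{j+1})\pi_{j+1}}=O(K),$$

because $\pi$ increases toward the middle of the coalition. Such a path passes through $m+1-j$, and for $j=0$ it passes through every outside slot. The same bound therefore holds from those slots. So slot $m/2$ is reached from anywhere in expected time $O(K^2)$.

Modulo the full period $2K$, this slot has two copies. The walk passes from one to the other in two steps with probability $\Omega(1/K)$. Repeated trials give $\mathcal T=O(K^3)$. □

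For $m$ near $C\sqrt{K^{1+b}\log K}$ with $C$ large, the coalition has nominal share $o(1)$ and true share $1-o(1)$. The bound on $\mathcal T$ shows that a polynomially small learning rate suffices to see this effect. Part 2 with $j=m$ shows that this size is optimal up to a factor $O(\sqrt{\log K})$.

### 4.4 Aggregation with Exact Shares

Equation (4) suggests a remedy: fix the influence of a model when it is *sent*, and choose the weight on its return to match. The bookkeeping resembles push-sum [14], and weighting by waiting time follows [4], [5].

Let $q_1,\dots,q_K>0$ be target shares with sum $1$, such as the fractions of data in the clusters. Let $\tau_{\max}$ bound the staleness, and fix $0<\gamma<1/\tau_{\max}$.

**Algorithm 1** Global aggregation with exact shares

1. Initialize $y_k=\gamma q_k$ for each cluster $k$.
2. When cluster $k$ reports at epoch $t$, set $\alpha_t=y_k/(1-\sum_{j\ne k}y_j)$.
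3. Update the model by (1) and return it to cluster $k$.
4. Set $y_k\leftarrow\gamma q_k\tau_t$ and go to line 2.

With a running sum, this costs $O(1)$ extra operations per epoch.

**Theorem 6.** On every schedule with staleness at most $\tau_{\max}$, the weights of Algorithm 1 lie in $(0,1)$, are eventually periodic, and give $p_k=q_k$ for every $k$.

*Proof:* We always have $\sum_jy_j\le\gamma\tau_{\max}<1$, so $0<\alpha_t<1$. The weights are periodic once every cluster has reported.

Put $\pi_t=1-\sum_{j\ne k_t}y_j$, evaluated at epoch $t$. In terms of the values just after that epoch,

$$(1-\alpha_{t+1})\pi_{t+1}=1-\sum_jy_j,\qquad \alpha_{t^+}\pi_{t^+}=y_{k_t}=\gamma q_{k_t}\tau_t.$$

These sum to $\pi_t$, so (3) holds. Over a period of length $P$, the stalenesses of each cluster sum to $P$. Thus $\sum_{t:k_t=k}\alpha_t\pi_t=\gamma q_kP$. □

## 5 Performance Evaluation

The solution (11) is valid for any staleness function with values in $(0,1)$ and any even $m\le K$. We can therefore evaluate small systems without simulation. Table 3 uses the parameter values $N=100$, $K=10$, $\alpha=0.91$, $b=1$ and $a\in\{5,10\}$ from [1], with all ten clusters reversing their order each round. The stalenesses range from 1 to 19 and cross the threshold $a$, so this example lies outside the regular class in (6).

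TABLE 3: Share of each cluster, in percent.

| Clusters | 1, 10 | 2, 9 | 3, 8 | 4, 7 | 5, 6 |
|---|---|---|---|---|---|
| $a=5$, nominal | 14.6 | 14.7 | 14.8 | 3.05 | 2.81 |
| $a=5$, true | 0.289 | 3.07 | 32.5 | 7.24 | 6.88 |
| $a=10$, nominal | 9.85 | 9.90 | 9.98 | 10.1 | 10.2 |
| $a=10$, true | 0.0036 | 0.039 | 0.41 | 4.32 | 45.2 |
| Algorithm 1, $q_k=1/10$ | 10 | 10 | 10 | 10 | 10 |

With $a=10$, all clusters report equally often and receive nearly the same total weight. Nevertheless, two of them hold over 90% of the objective.

## 6 Conclusion

For staleness exponents $0<b<1$ and $\varepsilon$-regular periodic schedules with $\varepsilon\le1/2$, the weights of FedCH predict its shares within a constant factor, in the worst case, exactly when $\varepsilon K^{1-b}$ is bounded. Beyond this point the worst-case error grows exponentially, and Algorithm 1 eliminates it. These results concern a fixed cluster topology and the objective in the limit of small learning rates. Random delays and re-clustering remain to be studied.
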